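\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}

\begin{document}

\title{Regions of Attraction of Lossless First-Order Power Systems and Kuramoto Oscillators: The Critical Exponent of Phase Cohesiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard estimates of the region of attraction of a power system bound either the total energy of a perturbation or the spread of all its angles. A size-independent bound on each line angle would be far less restrictive, but it does not suffice. We locate the threshold between line-wise and all-pair cohesiveness for lossless first-order networks, that is, non-uniform Kuramoto oscillators, on arbitrary connected graphs with operating line angles below $\pi/2$. A scale of cohesiveness conditions is introduced, computed from the linearized model and indexed by an exponent in $[0,1]$. The exponent $1/2$, or $1/3$ for unloaded networks, yields an explicit convex region from which every trajectory stays cohesive, follows the linearized trajectory uniformly in time, and converges. The network size enters its radius only through a logarithm. Neither the exponent nor the power of the logarithm can be improved, even on trees. Suppose in addition that the operating angles are bounded away from $\pi/2$ and that damping ratios are polynomial in the number $n$ of buses. Then, in $99\%$ of the directions on the energy ellipsoid, the region reaches within a factor $O(\log n)$ of the exact cohesive region of attraction, and it certifies energies of order $n/\log^2 n$ times the critical energy for cohesiveness.
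\end{abstract}

\section{Introduction}

A power system survives a fault if its state at clearance lies in the region of attraction of the post-fault operating point. For droop-controlled microgrids, and approximately for networks of overdamped generators, the bus angles obey the non-uniform Kuramoto model \cite{DB,SDB}. Estimating this region is therefore a task shared by transient stability analysis and synchronization theory.

Most available estimates belong to one of two families. The first uses a sublevel set of an energy or Lyapunov function. It includes the closest unstable equilibrium point (UEP) method \cite{Chiang}, the structure-preserving energy of \cite{BH}, optimized Lur'e--Postnikov functions \cite{VT}, and the computation of a critical energy by convex programs \cite{Chertkov}. An energy level has to allow for the whole perturbation gathering at one place, so it does not grow with the size of a sparse network. The second family confines all angles to a common arc \cite{DB,Moreau,Tripathi}. It allows many buses to be perturbed at once, but it constrains remote buses as tightly as neighbours.

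Zhu and Hill \cite{ZH} proposed to constrain only the angles across physical lines, and argued that this should reduce conservativeness. They obtained two explicit regions of attraction, one in terms of all pairs of buses and one in terms of lines, and found that neither dominates the other. The second region is a Euclidean ball. With $m$ lines, it covers the states with line deviations at most $\gamma$ only for $\gamma=O(m^{-1/2})$. This leaves open how far all-pair cohesiveness can be relaxed towards line-wise cohesiveness in a large network.

Two other lines of work are related. Certificates built on the linearized model are known for disturbances acting on a system initially at equilibrium, under a network-dependent small-gain condition \cite{Lee}, and for static power flow \cite{Bacic}. Basins of attraction are also known to be far from round. This was observed numerically on rings \cite{ZS}, and proved on rings with a modified coupling that conserves the winding number \cite{Groisman}. For the sine coupling on general graphs, we know of no earlier estimate that is proved to come within a subpolynomial factor of the true region in typical directions.

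The contributions of this paper, all for the lossless first-order model, are as follows. First, we introduce seminorms $[\,\cdot\,]_\alpha$, $0\le\alpha\le1$, which pass from line-wise to all-pair cohesiveness. Second, we prove that on every connected network an explicit ball of $[\,\cdot\,]_{1/2}$ lies in the region of attraction, and that on this ball the linearized model is accurate at every bus for all time. For unloaded networks the exponent drops to $1/3$. Third, we show that this ball is nearly exact in most directions. For dampings of polynomial ratio and a fixed angle margin, it misses the boundary of the cohesive region of attraction by a factor $O(\log n)$, whereas the best energy ellipsoid misses it by at least order $\sqrt n/\log n$ on every such network. Finally, we construct trees on which any smaller exponent fails by a power of $n$, and trees on which the logarithm in our radius is needed.

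Measuring initial data through their linear evolution, and controlling the nonlinearity by space-time square integrals, is an idea of Koch and Tataru \cite{KT}; see \cite{Wang} for the harmonic map heat flow. Those arguments use Gaussian heat kernel bounds, which general graphs lack. We use two entropy estimates in their place. The first adapts the entropy method for random walks \cite{BDKY}, and the second is the classical dissipation of entropy under diffusion.

Section~\ref{sec:model} presents the model. Section~\ref{sec:def} motivates and defines the seminorms. Section~\ref{sec:frame} develops the analysis framework, and Section~\ref{sec:roa} applies it to the region of attraction. Section~\ref{sec:rand} treats typical perturbations, Section~\ref{sec:opt} proves optimality, and Section~\ref{sec:con} concludes.

\textbf{\textit{Notations.}} The graph is connected and has $n\ge2$ buses. Each line is given an orientation. For a line $f$ from $i$ to $j$ and $x\in\mathbb R^n$, we write $\nabla_fx=b_f^\top x=x_j-x_i$ and $\bar x_f=x_i+x_j$. The spread of $x$ is $\osc x=\max_ix_i-\min_ix_i$. The all-ones vector is $\one$, the coordinate vectors are $e_i$, and $\dagger$ denotes the pseudoinverse. The letter $C$ denotes absolute constants, which may change between occurrences.

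\section{System Model and Problem Formulation}\label{sec:model}

Consider
\begin{equation}
d_i\dot\theta_i=p_i^o+p_i(t)-\sum_{j}a_{ij}\sin(\theta_i-\theta_j),\qquad i=1,\dots,n,
\end{equation}
with dampings $d_i>0$, symmetric line strengths $a_f=a_{ij}>0$, scheduled injections $p^o$ and a disturbance $p$. Angles are real numbers and are not reduced modulo $2\pi$. Let $\theta^o$ be an equilibrium for $p=0$, with line angles $\vartheta_f=\nabla_f\theta^o$. The following is assumed throughout.

\begin{ass}\label{ass}
$|\vartheta_f|<\pi/2$ for every line $f$.
\end{ass}

The network is \emph{unloaded} if all $\vartheta_f=0$, as for identical oscillators at synchrony. With $D=\operatorname{diag}(d_i)$, the deviation $\delta=\theta-\theta^o$ obeys
\begin{equation}\label{eq:sys}
D\dot\delta=-\sum_fb_f\Phi_f(\nabla_f\delta)+p,\qquad \Phi_f(z)=a_f[\sin(\vartheta_f+z)-\sin\vartheta_f].
\end{equation}
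Its linearization is described by
\[
c_f=a_f\cos\vartheta_f,\qquad L=\sum_fc_fb_fb_f^\top,\qquad P_t=e^{-tD^{-1}L}.
\]
The matrices $P_t$ are stochastic, and positive for $t>0$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $D^{-1}L$. We shall use
\begin{equation}
\kappa=\min_f\cos\vartheta_f,\qquad \ell=\ln\frac{\sum_id_i}{\min_id_i},\qquad R_f=b_f^\top L^\dagger b_f,\qquad R=\max_fR_f .
\end{equation}
Here $\ell\ge\ln n$, with equality for equal dampings, and $R_f\le1/c_f$ is the effective resistance across line $f$.

\begin{definition}
Let $p=0$. The \emph{region of attraction} $\mathcal B$ is the set of initial states for which $\delta(t)$ converges to a multiple of $\one$. The \emph{cohesive region of attraction} $\mathcal A\subset\mathcal B$ consists of those for which also $\sup_t\max_f|\vartheta_f+\nabla_f\delta(t)|<\pi$.
\end{definition}

The last condition is the line-wise phase cohesiveness of \cite{ZH}. Our objective is to find a large explicit subset of $\mathcal A$. Two standard maximum principles will be needed.

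\begin{lemma}\label{lem:max}
\begin{itemize}
\item[A.] (Comparison) Let $\delta,\tilde\delta$ solve \eqref{eq:sys} with inputs $p,\tilde p$, and let both have all line angles in $[-\pi/2,\pi/2]$. Then $z=\delta-\tilde\delta$ solves $D\dot z=-L(t)z+p-\tilde p$, where $L(t)$ is a Laplacian whose weights are difference quotients of the $\Phi_f$. The transition matrix is stochastic. In particular, $z(0)=0$ implies $\|z(t)\|_\infty\le\int_0^t\|D^{-1}(p-\tilde p)\|_\infty ds$.
\item[B.] (Chains) Let $d_j\dot\delta_j=F_{j+1}-F_j$ for $0\le j\le N$, where $F_j$ is a smooth nondecreasing function of $\delta_j-\delta_{j-1}$ for $1\le j\le N$. An end bus may be held fixed by setting $1/d_j=0$. Any common bound on the initial values $|F_j(0)|$ and on the signals $|F_0|,|F_{N+1}|$ bounds all $|F_j(t)|$.
\end{itemize}
\end{lemma}

\proofnow For A, subtract the equations and note that the difference quotients are nonnegative. For B, $\dot F_j$ is a nonnegative multiple of $(F_{j+1}-F_j)/d_j+(F_{j-1}-F_j)/d_{j-1}$. \eproof

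Whenever we apply this lemma, its conclusion keeps the line angles concerned strictly inside $(-\pi/2,\pi/2)$. Its hypotheses then persist by continuity.

\section{A Scale of Cohesiveness Conditions}\label{sec:def}

\subsection{A Motivating Example}

Small line angles alone do not keep a trajectory cohesive, even on an unloaded tree with equal lines.

\begin{example}\label{ex}\rm
Join $N$ arms, each a chain of $N$ lines, at a hub. Attach one more bus, the probe, to the hub. Let $a_f=1$ and $\vartheta_f=0$. The probe and the outer ends have damping $N^4$, and the other buses have damping $1$. Start with $\delta=6j/N$ at distance $j$ along each arm and $\delta=0$ at the probe. All line angles are at most $6/N$, and $n=N^2+2$.

The arms move identically. Each is a chain as in Lemma~\ref{lem:max}.B, with $d_0=1/N$, $|F_0|\le1/N$ and $F_{N+1}=0$. Hence $|F_j|\le6/N$, and the $j$th line angle equals $F_j+O(N^{-3})$. On $[0,N^3]$ the heavily damped buses move by at most $1/N$, so all angles are $O(1)$. Adding the first $j$ equations of the chain shows that $F_j-F_0$ has time average $O(N^{-2})$ on this interval. The average angle between an outer end and the hub is therefore at most $1+O(1/N)$. Thus the hub reaches $5-O(1/N)$, and for large $N$ the angle across the probe line exceeds $\pi$.
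\end{example}

So the order $m^{-1/2}$ implied by \cite{ZH} cannot be improved for the whole line-wise cohesive set. A condition of a different shape is required.

\subsection{The Seminorms}

For a line $f$, define
\begin{equation}
h_f(t)=\tfrac12\|P_t^\top b_f\|_1=\max\{|\nabla_fP_tx|:\osc x\le1\}.
\end{equation}
This is the largest angle that the linearized model can leave across $f$ at time $t$, starting from a spread of one. It is also the total variation distance between the two rows of $P_t$ indexed by the ends of $f$. It is positive and nonincreasing, and $h_f(0)=1$.

\begin{definition}
(Cohesiveness of Exponent $\alpha$) For $0\le\alpha\le1$ and $x\in\mathbb R^n$, let
\begin{equation}
[x]_\alpha=\max_f\ \sup_{t\ge0}\frac{|\nabla_fP_tx|}{h_f(t)^\alpha}.
\end{equation}
\end{definition}

These seminorms increase with $\alpha$ and involve only the matrix exponential $P_t$. A bound on $[x]_0$ is line-wise cohesiveness of the linearized trajectory. A bound on $[x]_1$ follows from all-pair cohesiveness of $x$.

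\begin{lemma}\label{lem:norm}
For all $x\in\mathbb R^n$:
\begin{itemize}
\item[A.] (Angle Bound) $[x]_\alpha\le[x]_0^{1-\alpha}(\osc x)^\alpha\le\osc x$.
\item[B.] (Energy Bound) $[x]_{1/2}^2\le R\,x^\top Lx$.
\end{itemize}
\end{lemma}

\proofnow Statement A follows by interpolating between $|\nabla_fP_tx|\le[x]_0$ and $|\nabla_fP_tx|\le h_f(t)\osc x$.

For B, put $g_t=P_t^\top b_f$, which is orthogonal to $\one$. Let $\phi_j$ be $D$-orthonormal eigenvectors of $D^{-1}L$. Then $g_t=\sum_{j\ge2}e^{-\lambda_jt}(\nabla_f\phi_j)D\phi_j$, so
\begin{equation}\label{eq:spec}
g_s^\top L^\dagger g_t=\sum_{j\ge2}e^{-\lambda_j(s+t)}(\nabla_f\phi_j)^2/\lambda_j .
\end{equation}
The vector $L^\dagger b_f$ is the potential of a unit current between the ends of $f$. Its extremes lie at those ends, so its spread is $R_f$. Hence
\begin{equation}\label{eq:q}
q_f(t):=g_t^\top L^\dagger g_t=\nabla_fP_{2t}L^\dagger b_f\le R_fh_f(2t)\le Rh_f(t).
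\end{equation}
Finally, $|g_t^\top x|^2\le q_f(t)\,x^\top Lx$ by the Cauchy--Schwarz inequality. \eproof

\section{Regional Stability Analysis Framework}\label{sec:frame}

Each line contributes an error to the linearized model. We need to show that these errors do not accumulate over the network or over time. Fix a bus $i$ and a time $t>0$, and define
\begin{equation}
\mu(s)=D^{-1}P_{t-s}^\top e_i,\qquad 0\le s\le t .
\end{equation}
Then $D\dot\mu=L\mu$, $\sum_jd_j\mu_j=1$, $D\mu(t)=e_i$, and $\mu(s)>0$ for $s<t$. For a quantity $u_f(s)$ defined on lines, write
\[
\langle u\rangle=\int_0^t\sum_fc_fu_f(s)\,ds .
\]
The next lemma gives two bounds that do not depend on the topology, the line strengths or the horizon $t$.

\begin{lemma}\label{lem:ent}
For every $i$ and $t$,
\begin{equation}\label{eq:ent}
\langle\bar\mu h^2\rangle\le\tfrac12\ln n,\qquad \langle(\nabla\mu)^2/\bar\mu\rangle\le\tfrac12\ell,\qquad\text{and hence}\qquad\langle h|\nabla\mu|\rangle\le\tfrac12\ell .
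\end{equation}
\end{lemma}
\proofnow See Appendix. \eproof

Thus relative flow errors of size $h_f$, acting on all lines at once, move a bus of the linearized model by at most $\ell/2$. The following lemma adds the quadratic feedback of this displacement on the errors.

\begin{lemma}\label{lem:frame}
Let $\rho,\beta>0$ satisfy $16\beta\rho\ell\le1$. Let $v$ solve
\[
D\dot v=-Lv-\sum_fb_f\psi_f(t),\qquad v(0)=0,
\]
with continuous $\psi_f$. Suppose that
\begin{equation}\label{eq:psi}
|\psi_f(t)|\le c_f\left(\rho h_f(t)+\beta|\nabla_fv(t)|^2\right)\quad\text{for all }f
\end{equation}
whenever $\|v(t)\|_\infty\le\rho\ell$. Then $\|v(t)\|_\infty\le\frac34\rho\ell$ for all $t\ge0$.
\end{lemma}
\proofnow See Appendix. \eproof

\section{The Region of Attraction}\label{sec:roa}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} on any connected network under Assumption~\ref{ass}. Let $k=2$; if the network is unloaded, $k=3$ is also allowed. Define the closed convex set
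\begin{equation}\label{eq:R}
\mathcal R_k=\left\{x\in\mathbb R^n:\ |\nabla_fP_tx|^k\le\frac{\kappa^2}{16\ell}\,h_f(t)\ \text{ for all }f\text{ and }t\ge0\right\}.
\end{equation}
Let $x\in\mathcal R_k$.
\begin{itemize}
\item[A.] (Linearization) If $p=0$ and $\delta(0)=x$, then
\[
\sup_{t\ge0}\|\delta(t)-P_tx\|_\infty\le\frac{3\ell}{4\kappa}[x]_{1/k}^k\le\frac{3\kappa}{64}.
\]
\item[B.] (Region of Attraction) This trajectory satisfies $|\nabla_f\delta(t)|<0.55\kappa$, keeps all line angles below $\pi/2$ in absolute value, and converges exponentially. In particular, $\mathcal R_k\subset\mathcal A$.
\item[C.] (Robustness) For a bounded disturbance, put $\varpi=5(\ell+2)\lambda_2^{-1}\sup_t\|D^{-1}p(t)\|_\infty$. If $\delta(0)=x+x'$ and $\osc x'+\varpi\le\kappa/4$, then all line angles stay below $\pi/2$ in absolute value, and $\limsup_{t\to\infty}\osc\delta(t)\le\varpi$.
\end{itemize}
\end{theorem}

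\proofnow Put $y_f=\nabla_fP_tx$, $v=\delta-P_tx$ and $w_f=\nabla_fv$. For $p=0$, the vector $v$ solves the equation of Lemma~\ref{lem:frame} with
\[
\psi_f=\Phi_f(y_f+w_f)-c_f(y_f+w_f).
\]
Taylor's formula gives $|\psi_f|\le\frac12a_f(y_f+w_f)^2$. For an unloaded network it gives $|\psi_f|\le\frac16c_f|y_f+w_f|^3$. Since $a_f\le c_f/\kappa$, in both cases
\[
|\psi_f|\le\frac{c_f}{\kappa}\left(|y_f|^k+w_f^2\right)\qquad\text{if }|w_f|\le1 .
\]
Take $\rho=[x]_{1/k}^k/\kappa$ and $\beta=1/\kappa$. If $\rho=0$, then $x$ is an equilibrium and A is trivial. Otherwise, \eqref{eq:R} gives $16\beta\rho\ell\le1$. Moreover, $\|v\|_\infty\le\rho\ell$ implies $|w_f|\le1/8$, so \eqref{eq:psi} holds. Lemma~\ref{lem:frame} proves A.

Since $\ell\ge\ln2$, we have $|y_f|\le(\kappa^2/16\ell)^{1/k}<0.45\kappa$, where $\kappa=1$ if $k=3$. Together with $|w_f|\le3\kappa/32$, this gives $|\nabla_f\delta|<0.55\kappa$.

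Now consider line deviations $|z|\le0.8\kappa$. Because $\kappa\le\cos\vartheta_f\le\pi/2-|\vartheta_f|$, they satisfy
\begin{equation}\label{eq:slope}
|\vartheta_f+z|<\pi/2,\qquad \Phi_f'(z)\ge a_f(\cos\vartheta_f-0.8\kappa)\ge c_f/5 .
\end{equation}
For two trajectories in this range, the Laplacian in Lemma~\ref{lem:max}.A satisfies $L(t)\succeq L/5$. Its transition matrix $U(t,s)$ is stochastic and preserves the $D$-weighted mean. It contracts the $D$-norm of the deviation from that mean at rate $\lambda_2/5$. Therefore
\begin{equation}\label{eq:U}
\osc U(t,s)g\le\min\left\{\osc g,\ 2\|g\|_\infty e^{\ell/2-\lambda_2(t-s)/5}\right\}.
\end{equation}
Comparison with the zero solution proves B.

For C, let $z$ be the difference between the disturbed trajectory and the undisturbed one starting at $x$. As long as the line deviations are at most $0.8\kappa$, \eqref{eq:U} gives
\[
\osc z(t)\le\osc U(t,0)x'+2\sup_s\|D^{-1}p(s)\|_\infty\int_0^\infty\min\{1,e^{\ell/2-\lambda_2r/5}\}\,dr=\osc U(t,0)x'+\varpi .
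\]
This is at most $\kappa/4$, so the line deviations stay strictly below $0.8\kappa$ and the estimate holds for all time. Letting $t\to\infty$ completes the proof. \eproof

Lemma~\ref{lem:norm}.A turns the theorem into a test that multiplies the line-wise and all-pair quantities.

\begin{corollary}\label{cor:prod}
Under Assumption~\ref{ass}, $x\in\mathcal A$ whenever
\[
[x]_0\cdot\osc x\le\frac{\kappa^2}{16\ell}.
\]
For an unloaded network, $[x]_0^2\cdot\osc x\le1/(16\ell)$ suffices.
\end{corollary}

The initial angles may thus spread over many turns, provided that the peak line deviation of the linearized trajectory is correspondingly small.

\begin{remark}
By Lemma~\ref{lem:norm}, $\mathcal R_2$ contains the convex hull of the sets $\{\osc x\le\eta\}$ and $\{R\,x^\top Lx\le\eta^2\}$, where $\eta=\kappa/(4\sqrt\ell)$. For fixed $\kappa$, it therefore contains both balls of \cite[Sec.~VI]{ZH} after they are shrunk by a factor $O(\sqrt\ell)$. On small networks the earlier constants can be better. The next section shows that on large networks $\mathcal R_2$ extends far beyond any admissible energy level.
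\end{remark}

\section{Extension to Typical Perturbations}\label{sec:rand}

By \eqref{eq:q}, a perturbation that spreads its energy evenly over the modes has line variances controlled by $h_f(t)$. This is exactly the decay that the exponent $1/2$ requires.

\begin{lemma}\label{lem:rand}
Let $x$ be a random vector with $\mathsf E\,e^{g^\top x}\le\exp(\frac T2g^\top L^\dagger g)$ for all $g\perp\one$. For $0<\varepsilon<1$, with probability at least $1-\varepsilon$,
\[
[x]_{1/2}^2\le C\,TR\ln(n/\varepsilon).
\]
\end{lemma}

\proofnow We use the following case of Dudley's inequality \cite[Thm.~8.1.6]{Ver}. Let $(Y_a)_{0\le a\le a_0}$ be a continuous process with $Y_0=0$, whose increments are sub-Gaussian with variance proxy $T|a-a'|$. Then $\sup_a|Y_a|\le C\sqrt{Ta_0}\,(1+u)$ with probability at least $1-2e^{-u^2}$.

Fix $f$ and let $y_f(t)=g_t^\top x=\nabla_fP_tx$. The function $q_f$ decreases strictly from $R_f$ to $0$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, \eqref{eq:spec} gives
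\[
(g_s-g_t)^\top L^\dagger(g_s-g_t)\le q_f(s)-q_f(t),\qquad s\le t.
\]
So $y_f$, indexed by $a=q_f(t)$, is a process of the above kind. Apply the inequality for every line and for $a_0=2^{-j}R_f$, $0\le j\le\lceil2\log_2n\rceil$. A union bound shows that, with probability at least $1-\varepsilon$,
\[
y_f(t)^2\le\Lambda\max\{q_f(t),R/n^2\}\quad\text{for all }f,t,\qquad\Lambda=CT\ln(n/\varepsilon).
\]
At $t=0$ this gives $\osc x\le n\sqrt{\Lambda R}$. If $q_f(t)\ge R/n^2$, then $y_f(t)^2\le\Lambda Rh_f(t)$ by \eqref{eq:q}. Otherwise $|y_f(t)|\le\sqrt{\Lambda R}/n$, and again
\[
y_f(t)^2\le|y_f(t)|\,h_f(t)\osc x\le\Lambda Rh_f(t).
\]
\eproof

Let $\zeta$ be uniform on the unit sphere of $\one^\perp$. We call $\xi=(L^\dagger)^{1/2}\zeta$ a \emph{random direction}; it lies on the energy ellipsoid $\xi^\top L\xi=1$. The reach of a set $\mathcal S$ in direction $\xi$ is
\[
r_{\mathcal S}(\xi)=\sup\{r:\ s\xi\in\mathcal S\text{ for all }0\le s\le r\}.
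\]
Theorem~\ref{thm:main} gives $r_{\mathcal R_2}\le r_{\mathcal A}\le r_{\mathcal B}$.

\begin{theorem}\label{thm:typ}
Consider any connected network with $n\ge4$ under Assumption~\ref{ass}. Let $0<\varepsilon<1$ and $\Delta=\max_iL_{ii}$.
\begin{itemize}
\item[A.] (Certified Region) With probability at least $1-\varepsilon$,
\[
r_{\mathcal R_2}(\xi)\ge\frac{\kappa}{C}\sqrt{\frac{n}{R\,\ell\ln(n/\varepsilon)}}.
\]
\item[B.] (Exact Cohesive Region) With probability at least $1-\varepsilon$, $r_{\mathcal A}(\xi)\le\frac{3\pi}{2\varepsilon}\sqrt{n/R}$.
\item[C.] (Exact Region) With probability at least $1-2^{1-n}$, $r_{\mathcal B}(\xi)\le2\pi\sqrt{n\Delta}$.
\item[D.] (Worst Direction) There is $x\notin\mathcal A$ with $x^\top Lx=\pi^2/R$.
\end{itemize}
\end{theorem}

\proofnow Put $N=n-1$. The even moments of a coordinate $\zeta_1$ on the unit sphere of $\mathbb R^N$ are at most those of a centered Gaussian of variance $1/N$. Hence Lemma~\ref{lem:rand} applies to $\xi$ with $T=1/N$. Since $r_{\mathcal R_2}(\xi)=\kappa/(4\sqrt\ell\,[\xi]_{1/2})$, Statement A follows.

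Choose $f$ with $R_f=R$. Then $\nabla_f\xi$ has the law of $\sqrt R\,\zeta_1$. The density of $\zeta_1$ is at most $\sqrt{N/2\pi}$, so $|\nabla_f\xi|\ge\varepsilon\sqrt{R/n}$ with probability at least $1-\varepsilon$. Every $x\in\mathcal A$ has $|\nabla_fx|<3\pi/2$, which proves B. For D, take $x=\pm\pi L^\dagger b_f/R$, with the sign chosen so that $|\vartheta_f+\nabla_fx|\ge\pi$.

For C, use the coordinates $\delta_i-\delta_n$, $i<n$. The translates of the open set $\mathcal B$ by $2\pi\mathbb Z^N$ are attracted to different equilibria and are disjoint. So $\mathcal B$ has volume at most $(2\pi)^N$. The unit ball of $\mathbb R^N$ contains a cube of side $2/\sqrt N$. By Hadamard's inequality, the ellipsoid $\{x^\top Lx\le1\}$ therefore has volume at least $(2/\sqrt{N\Delta})^N$. In polar coordinates,
\[
\mathsf P(r_{\mathcal B}>r)\,\bigl(2r/\sqrt{N\Delta}\bigr)^N\le(2\pi)^N.
\]
Taking $r=2\pi\sqrt{n\Delta}$ proves C. \eproof

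Suppose that $\varepsilon$ and $\kappa$ are fixed and $\ell=O(\log n)$. Then $r_{\mathcal A}/r_{\mathcal R_2}=O(\log n)$ outside a fraction $2\varepsilon$ of the directions. If degrees and ratios of line strengths are also bounded, then $\Delta R=O(1)$, and $r_{\mathcal B}/r_{\mathcal R_2}=O(\log n)$ outside a fraction $\varepsilon+2^{1-n}$.

To compare with energy methods, let $V(x)=\sum_f\int_0^{\nabla_fx}\Phi_f(z)\,dz$. Define the \emph{critical energy} $V_{\rm cr}$ as the supremum of the levels $\chi$ for which the component of $\{V\le\chi\}$ containing the origin lies in $\mathcal A$.

\begin{corollary}\label{cor:energy}
In the setting of Theorem~\ref{thm:typ}, with probability at least $1-\varepsilon$, the certified state $x=r_{\mathcal R_2}(\xi)\,\xi$ satisfies
\[
V(x)\ge\frac{\kappa^3\,n}{C\,\ell\ln(n/\varepsilon)}\,V_{\rm cr}.
\]
\end{corollary}

\proofnow Since $\Phi_f'\le c_f/\kappa$, we have $V(x)\le x^\top Lx/(2\kappa)$ everywhere. Applied along the segment to the state in Statement D, this gives $V_{\rm cr}\le\pi^2/(2\kappa R)$. On $\mathcal R_2$, \eqref{eq:slope} gives $V(x)\ge x^\top Lx/10$. Now use Statement A. \eproof

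\begin{remark}
If $\mathcal A$ is replaced by $\mathcal B$ in the definition of $V_{\rm cr}$, as in the closest UEP method, the segment to the equilibrium $2\pi e_i$ gives $V_{\rm cr}\le2\pi^2\Delta/\kappa$. The corollary then holds with an additional factor $\Delta R$ in the denominator. Arc estimates cannot replace Statement A either. On a uniform chain, the angle $\xi_n-\xi_1$ between the ends has the law of $\sqrt{(n-1)R}\,\zeta_1$, so their typical reach is only $O(R^{-1/2})$.
\end{remark}

For radial networks we can also describe the line-wise cohesive set itself.

\begin{corollary}
Let the network be a tree satisfying Assumption~\ref{ass}. Let the deviations $\nabla_fx$ be independent, with mean zero and values in $[-\gamma,\gamma]$. Then $x\in\mathcal A$ with probability at least $1-\varepsilon$, provided that
\[
\gamma\le\frac{\kappa}{C\sqrt{\ell\ln(n/\varepsilon)}}\sqrt{\frac{\min_fc_f}{\max_fc_f}}.
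\]
\end{corollary}

\proofnow Each $g\perp\one$ is uniquely $\sum_fJ_fb_f$, and $g^\top L^\dagger g=\sum_fJ_f^2/c_f$. By Hoeffding's lemma, Lemma~\ref{lem:rand} applies with $T=\gamma^2\max_fc_f$. Also $R=1/\min_fc_f$. \eproof

On the network of Example~\ref{ex}, the set $\{\max_f|\nabla_fx|\le\gamma\}$ is contained in $\mathcal A$ only if $\gamma=O(n^{-1/2})$. Nevertheless, $99\%$ of its volume modulo $\one$ lies in $\mathcal A$ for $\gamma$ of order $1/\log n$.

\section{Optimality}\label{sec:opt}

The radius of $\mathcal R_k$ in the seminorm $[\,\cdot\,]_{1/k}$ is $(\kappa^2/16\ell)^{1/k}$. We now show that both the exponent and the power of $\ell$ are the right ones.

\begin{theorem}\label{thm:opt}
For $k=2$, consider trees with all $|\vartheta_f|\le\pi/6$. For $k=3$, consider unloaded trees. In each class the following hold.
\begin{itemize}
\item[A.] (Exponent) There are arbitrarily large networks with $\ell\le C\ln n$ and states $x\notin\mathcal A$ such that $[x]_\alpha\le Cn^{\alpha-1/k}$ for all $\alpha\in[0,1]$.
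\item[B.] (Logarithm) There are arbitrarily large networks with $\ell\le C\ln n$ and states $x\notin\mathcal A$ such that $[x]_{1/k}\le C\ell^{-1/k}$.
\end{itemize}
\end{theorem}

\proofnow On a tree, any line angles $\vartheta_f$ are realized by a suitable $p^o$. Both networks consist of a rooted tree and a probe bus. The probe has damping $1$ and is attached to the root by a weak line with zero operating angle. The other lines have unit strength and point away from the root. Their operating angle is $\vartheta=\pi/6$ if $k=2$, and $\vartheta=0$ if $k=3$. Write $\Phi$ for their common flow function and $c=\cos\vartheta$. For small $\eta>0$,
\begin{equation}\label{eq:s}
s:=-\frac{\Phi(2\eta)+2\Phi(-\eta)}{3c}=\nu_k\eta^k(1+O(\eta)),\qquad\nu_2=\frac1{\sqrt3},\quad\nu_3=\frac13 .
\end{equation}
Thus three line deviations $2\eta,-\eta,-\eta$ balance in the linearized model but not in the nonlinear one.

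\emph{Proof of A.} The tree has three arms of $N$ lines, so $n=3N+2$. The three outer ends have damping $N^4$ and the other buses have damping $1$. The probe line has strength $N^{-4}$. Let $\eta=(20/N)^{1/k}$. At distance $j$ from the root, put $x=2\eta j$ on the first arm and $x=-\eta j$ on the other two. Put $x=0$ at the probe.

In the linearized model the arms are multiples $2,-1,-1$ of one profile, and the root and probe stay at zero. Lemma~\ref{lem:max}.B gives $[x]_0\le2\eta$. Since $\osc x=3N\eta$, Lemma~\ref{lem:norm}.A gives $[x]_\alpha\le3\eta N^\alpha$.

Let $\tilde\delta$ be the nonlinear trajectory from $x$ with the probe removed and the outer ends held fixed. The last two arms move identically and can be merged, which leaves a chain. By Lemma~\ref{lem:max}.B, $|\Phi(\nabla_f\tilde\delta)|\le2\eta$, and hence $|\nabla_f\tilde\delta|\le4\eta$ for large $N$.

This system has an equilibrium with line deviations $2\eta+s'$ on the first arm and $-\eta+s'$ on the others, where
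\[
\Phi(2\eta+s')+2\Phi(-\eta+s')=0.
\]
Here $s'=s(1+O(\eta))$, so the root sits at $-Ns'\in[-20,-5]$. The difference $z$ between $\tilde\delta$ and this equilibrium vanishes at the outer ends. It therefore satisfies $\|z\|_2^2\le N^2\sum_f(\nabla_fz)^2$. As $\Phi'\ge1/2$ in the range concerned, $\|z(t)\|_2\le20\sqrt n\,e^{-t/(2N^2)}$. At time $N^3$ the root of $\tilde\delta$ is thus below $-4.5$.

On the arms, both $\tilde\delta$ and the true trajectory solve \eqref{eq:sys} for the network without the probe, with inputs satisfying $\|D^{-1}p\|_\infty\le N^{-4}$. By Lemma~\ref{lem:max}.A they differ by at most $2/N$ on $[0,N^3]$. The probe moves by at most $1/N$ in this time. The angle across the probe line exceeds $\pi$, so $x\notin\mathcal A$.

\emph{Proof of B.} Take the complete $K$-ary tree of height $N$, where $K$ is a multiple of $3$ to be fixed below. Its leaves have damping $2N$ and the other buses have damping $1$. Let $\eta=(40/N)^{1/k}$, with $N$ so large that $\eta\le1/K$. The probe line has strength $\eta^k$. Until $K$ is fixed, all constants are independent of $K$ and $N$.

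For a non-root bus $u$ of the tree, restrict the matrix $D^{-1}L$ to $u$ and its descendants. Let $\varphi^u$ be the positive eigenvector of this restriction, with eigenvalue $\lambda^u$. Normalize it by $\varphi^u_u=1$ and extend it by zero. By uniqueness it is constant on each level of the subtree. If the lower end of $f$ lies in the subtree, summing the eigenvalue equation below $f$ gives
\[
c\,\nabla_f\varphi^u=\lambda^u\sum_{j\text{ below }f}d_j\varphi^u_j .
\]
Consequently $0<\nabla_f\varphi^u\le K^{-r}$ if that lower end is $r$ levels below $u$. It follows that $1\le\varphi^u\le2$ on the subtree and that $\lambda^u\le c/(2N)$.

Any combination of the $\varphi^u$ over siblings, with coefficients summing to zero, is an eigenvector of the whole network. In each family of siblings, give a third of the buses the label $\sigma_u=2$ and the rest $\sigma_u=-1$. Set $x=\eta\sum_u\sigma_u\varphi^u$. The root and probe stay at zero in the linearized model. For any other line $f$, let $u_0$ be its lower end and $u_1,u_2,\dots$ the successive non-root ancestors of $u_0$. Then
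\begin{equation}\label{eq:y}
\nabla_fP_tx=\eta\sum_r\sigma_{u_r}\,e^{-\lambda^{u_r}t}\,\nabla_f\varphi^{u_r}.
\end{equation}
For a sibling $u'$ of $u_r$, the eigenvector $\varphi^{u_r}-\varphi^{u'}$ has spread at most $4$. Hence
\[
e^{-\lambda^{u_r}t}\,\nabla_f\varphi^{u_r}\le\min\{4h_f(t),K^{-r}\}\le(4h_f(t))^{1/k}3^{-r/2}.
\]
Summing over $r$ gives $[x]_{1/k}\le10\eta$.

Let $t_1=N/(Kc)$, so that $\lambda^ut_1\le1/(2K)$. By \eqref{eq:y}, $\nabla_fP_tx=\eta\sigma_{u_0}+O(\eta/K)$ on $[0,t_1]$. Let $Z_t$ be Poisson with mean $Kct$, and put $G_j(t)=\mathsf E\min\{j,Z_t\}$. Then
\[
G_0=0,\qquad0\le G_j-G_{j-1}\le1,\qquad\dot G_j=Kc\,[1-(G_j-G_{j-1})].
\]
Define $\tilde\delta=P_tx-sG_j(t)$ at the buses $j$ levels above the leaves. Since $s\le\eta^k\le\eta/K$, we still have $\nabla_f\tilde\delta=\eta\sigma_{u_0}+O(\eta/K)$.

The remainder $\Psi(z)=\Phi(z)-cz$ satisfies $|\Psi'(z)|\le|z|^{k-1}$. By \eqref{eq:s}, the sum of $\Psi(\nabla_f\tilde\delta)$ over the $K$ lines below a non-leaf bus is therefore $-Kcs+O(\eta^k)$. At height $j\ge1$, the right side of \eqref{eq:sys} without the probe, evaluated at $\tilde\delta$, exceeds the corresponding entry of $-LP_tx$ by
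\[
Kcs(G_j-G_{j-1})-Kcs+O(\eta^k)=-s\dot G_j+O(\eta^k).
\]
The error term includes the contribution of the line above the bus. At a leaf, only that contribution occurs. So $\tilde\delta$ solves the equations without the probe with an input $O(\eta^k)$, and so does the true trajectory on the tree.

By Lemma~\ref{lem:max}.A, the two differ by $O(\eta^kt_1)=O(1/K)$ on $[0,t_1]$. The probe also moves by $O(1/K)$. Fix $K$ so that both quantities are below $0.1$. For large $N$ we have $G_N(t_1)\ge N-\sqrt N\ge N/2$ and $s\ge\eta^k/4$, so the root of $\tilde\delta(t_1)$ is at most $-5$. The angle across the probe line exceeds $\pi$, so $x\notin\mathcal A$. Finally, $\ell\le\ln(2Nn)\le2\ln n\le CN$, which gives $10\eta\le C\ell^{-1/k}$. \eproof

\section{Conclusion}\label{sec:con}

For lossless first-order power systems and Kuramoto oscillators, we determined how far all-pair cohesiveness can be relaxed towards line-wise cohesiveness along the scale $[\,\cdot\,]_\alpha$. The critical exponent is $1/2$ in general and $1/3$ without load, and the worst-case radius at that exponent has order $\ell^{-1/2}$ and $\ell^{-1/3}$, respectively, for a fixed angle margin. For dampings of polynomial ratio, the resulting convex region is within a logarithmic factor of the exact cohesive region in most directions. We have not determined the exact power of the logarithm for typical directions, and the proofs do not cover inertia or line losses.

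\appendix

\textbf{Proof of Lemma~\ref{lem:ent}:} Let $\pi_j(s)$ be row $j$ of $P_s$, and let $H_j(s)$ be its Shannon entropy. The vector $H$ is continuous, smooth for $s>0$, and satisfies $H(0)=0$ and $0\le H_j\le\ln n$. Write $c_{jl}=c_f$ for the line joining $j$ and $l$. The equation $d_j\dot\pi_j=\sum_lc_{jl}(\pi_l-\pi_j)$ gives
\[
d_j\dot H_j=-\sum_lc_{jl}(\pi_l-\pi_j)\cdot\ln\pi_j=\sum_lc_{jl}\left[H_l-H_j+\mathrm{KL}(\pi_l\|\pi_j)\right],
\]
where $\mathrm{KL}$ is relative entropy. Thus $D\dot H=-LH+\Gamma$, with $\Gamma_j=\sum_lc_{jl}\mathrm{KL}(\pi_l\|\pi_j)$. Pinsker's inequality gives $\mathrm{KL}(\pi_l\|\pi_j)\ge2h_f^2$. Since $D\dot\mu=L\mu$,
\[
\frac{d}{ds}\,\mu^\top DH=\mu^\top\Gamma\ge2\sum_fc_f\bar\mu_fh_f^2 .
\]
Integration yields $2\langle\bar\mu h^2\rangle\le H_i(t)\le\ln n$.

Next let $S(s)=\sum_jd_j\mu_j\ln\mu_j$. Then $S(t)=-\ln d_i$, and $S(0)\ge-\ln\sum_jd_j$ by Jensen's inequality. Because $(a-b)(\ln a-\ln b)\ge2(a-b)^2/(a+b)$ for $a,b>0$,
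\[
\dot S=\sum_fc_f\nabla_f\mu\,\nabla_f\ln\mu\ge2\sum_fc_f(\nabla_f\mu)^2/\bar\mu_f .
\]
Integration gives the second bound. The third follows from the Cauchy--Schwarz inequality and $\ln n\le\ell$. \eproof

\textbf{Proof of Lemma~\ref{lem:frame}:} Put $M=\rho\ell$ and $w_f=\nabla_fv$, so that $\beta M\le1/16$. Let $t_1$ be any finite time such that $\|v\|_\infty\le M$ on $[0,t_1]$. Let $X^2$ be the supremum of $\langle\bar\mu w^2\rangle$ over all buses $i$ and all $t\le t_1$. It is finite.

Fix $i$ and $t\le t_1$. Using \eqref{eq:psi}, \eqref{eq:ent} and $|\nabla_f\mu|\le\bar\mu_f$, we obtain
\[
I:=\int_0^t\sum_f|\psi_f||\nabla_f\mu|\,ds\le\frac M2+\beta X^2 .
\]
Since $\frac{d}{ds}\mu^\top Dv=-\sum_f\psi_f\nabla_f\mu$, it follows that
\begin{equation}\label{eq:v}
|v_i(t)|\le\frac M2+\beta X^2 .
\end{equation}

It remains to bound $X$. With entrywise products, $\nabla_f(v^2)=\bar v_fw_f$ and $2\nabla_f(\mu v)=\bar\mu_fw_f+\bar v_f\nabla_f\mu$. Therefore
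\begin{align*}
\frac{d}{ds}\sum_jd_j\mu_jv_j^2&=\sum_fc_f\nabla_f\mu\,\nabla_f(v^2)-2\sum_f(c_fw_f+\psi_f)\nabla_f(\mu v)\\
&=-\sum_fc_f\bar\mu_fw_f^2-\sum_f\psi_f\left(\bar\mu_fw_f+\bar v_f\nabla_f\mu\right).
\end{align*}
The sum being differentiated is zero at $s=0$ and nonnegative at $s=t$. Also $|w_f|\le2M$ and $|\bar v_f|\le2M$. Hence
\[
\langle\bar\mu w^2\rangle\le\rho\langle\bar\mu h|w|\rangle+2\beta MX^2+2MI\le\rho\sqrt{\ell/2}\,X+4\beta MX^2+M^2,
\]
where the last step uses the Cauchy--Schwarz inequality and \eqref{eq:ent}. Since $\ell\ge\ln2>1/2$, we have $\rho\sqrt{\ell/2}\le M$. Taking the supremum gives $\frac34X^2\le MX+M^2$, so $X\le2M$.

Now \eqref{eq:v} yields $\|v\|_\infty\le M/2+4\beta M^2\le\frac34M$ on $[0,t_1]$. By continuity, $\|v\|_\infty$ never reaches $M$, and the bound holds for all time. \eproof

\begin{thebibliography}{99}
\bibitem{ZH} L. Zhu and D. J. Hill, ``Synchronization of power systems and Kuramoto oscillators: A regional stability framework,'' arXiv:1804.01644, 2018.
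\bibitem{DB} F. D\"orfler and F. Bullo, ``Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators,'' \emph{SIAM J. Control Optim.}, vol.~50, 2012.
\bibitem{SDB} J. W. Simpson-Porco, F. D\"orfler, and F. Bullo, ``Synchronization and power sharing for droop-controlled inverters in islanded microgrids,'' \emph{Automatica}, vol.~49, 2013.
\bibitem{Chiang} H.-D. Chiang, \emph{Direct Methods for Stability Analysis of Electric Power Systems}. Wiley, 2011.
\bibitem{BH} A. R. Bergen and D. J. Hill, ``A structure preserving model for power system stability analysis,'' \emph{IEEE Trans. Power App. Syst.}, vol.~PAS-100, 1981.
\bibitem{VT} T. L. Vu and K. Turitsyn, ``Lyapunov functions family approach to transient stability assessment,'' \emph{IEEE Trans. Power Syst.}, vol.~31, 2016.
\bibitem{Chertkov} M. Chertkov, ``When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability,'' arXiv:2609.27989, 2026.
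\bibitem{Moreau} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.
\bibitem{Tripathi} S. Tripathi, M. Kudeyt, A. G\"ok\c{c}en, S. \c{S}ahin, and \"O. Karabacak, ``Semidefinite programming certificates for synchronization of Kuramoto oscillators on arcs,'' arXiv:2606.03591, 2026.
\bibitem{Lee} D. Lee, L. Aolaritei, T. L. Vu, and K. Turitsyn, ``Robustness against disturbances in power systems under frequency constraints,'' arXiv:1803.00817, 2018.
\bibitem{Bacic} I. Ba\v{c}i\'c, C. Hartmann, P. C. B\"ottcher, D. Gross, A. Benigni, and D. Witthaut, ``Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids,'' arXiv:2610.24595, 2026.
\bibitem{ZS} Y. Zhang and S. H. Strogatz, ``Basins with tentacles,'' \emph{Phys. Rev. Lett.}, vol.~127, 2021.
\bibitem{Groisman} P. Groisman, ``The tentacles landscape: Geometric properties of high-dimensional basins of attraction,'' arXiv:2604.20541, 2026.
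\bibitem{KT} H. Koch and D. Tataru, ``Well-posedness for the Navier--Stokes equations,'' \emph{Adv. Math.}, vol.~157, 2001.
\bibitem{Wang} C. Wang, ``Well-posedness for the heat flow of harmonic maps and the liquid crystal flow with rough initial data,'' \emph{Arch. Ration. Mech. Anal.}, vol.~200, 2011.
\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, ``Disorder, entropy and harmonic functions,'' \emph{Ann. Probab.}, vol.~43, 2015.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
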